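\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\al}{\mathit{al}}
\newcommand{\Cre}{\mathit{Cre}}
\newcommand{\Det}{\mathit{Det}}
\newcommand{\Dis}{\mathit{Dis}}
\newcommand{\ev}[1]{\mathit{#1}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\PC}{P^{\mathbb C}}

\title{Settle, Then Compare:\\ A Short Proof of Commitment Alignment in Tosca}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tosca adds forwarding messages to an information protocol so that the
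debtor and creditor of a commitment can reach compatible conclusions
about it. Its main theorem says that every enactment extends to an
\emph{aligned} one. We give a short proof that separates messaging
from inference. We first send and deliver every outstanding forward. A
two-case induction then shows that this one enactment is aligned for
all the commitments at once. Like the original, our result assumes
that only messages actually sent are forwarded, and that timing does
not make the parties' inferences differ. We formalize the latter as
agreement on window and deadline tests, and show that agreement on
deadlines cannot be dropped.
\end{abstract}

\section{Introduction}

A commitment records what one agent, the creditor, may expect of
another, the debtor \cite{Singh1999}. In a decentralized system, each
party works out the state of a commitment from the messages it has
seen. The parties are \emph{aligned} when the creditor expects no more
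than the debtor takes itself to owe \cite{CS2009,CS2015}.

The difficulty is that the parties see different messages. Tosca, due
to King, G\"unay, Chopra, and Singh \cite{Tosca}, addresses it by
synthesis. Given a protocol in BSPL \cite{Singh2011} and commitments
in Cupid \cite{Cupid}, it adds schemas for forwarding selected
messages. King et al.'s main result \cite[Theorem~2]{Tosca} is that,
under a timing assumption, every enactment of the synthesized protocol
extends to an aligned one. Their proof sketch, the only earlier proof
we know, is an induction on event formulas that enlarges the enactment
as it proceeds.

Our contribution is a proof in which the enactment is chosen once,
before any formula is examined. We \emph{settle} the enactment by
sending and delivering all its outstanding forwards. In a settled
enactment, each instruction used by Tosca's synthesis is a true
inclusion between two sets, and five of these inclusions are the
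definition of alignment. The induction thus carries no histories, and
a single inductive case serves all the operators.

We allow any input protocol, safe or not, and all of Tosca's grammar,
including windows, exceptions, and nested commitments. We keep King et
al.'s two provisos: a forward follows its original, and timing does
not separate the parties' inferences. They state the second
informally. Our formal version, Assumption~\ref{as:time}, asks the
parties to agree on whether an event was on time and, if exceptions
wait for deadlines, on whether a deadline has passed.
Example~\ref{ex:deadline} shows that the theorem fails without the
latter clause. We use none of the lemmas of \cite{Tosca}.

\section{Background}

\subsection{BSPL}

A BSPL protocol is made of message schemas. The sender of a message
must already know its $\inn$ parameters, and creates the bindings of
its $\out$ parameters. Key parameters tell one transaction from
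another. In King et al.'s escrow example, a merchant sends
$\ev{quote}$ to a customer, the customer sends $\ev{payEscrow}$ to an
escrow service, and a shipper, on request, sends $\ev{ship}$ to the
customer. All three messages have the order identifier as their key.

\subsection{Cupid}

A Cupid commitment names a debtor, a creditor, and conditions for
creating, detaching, and discharging it. In the example, the merchant
commits to the customer with the conditions
\[
\ev{quote},\qquad
\ev{payEscrow}[0,\ev{quote}+10],\qquad
\ev{ship}[0,\ev{payEscrow}+5].
\]
An order that is quoted and paid on time, but not shipped on time,
violates the commitment. Each party evaluates such conditions as
queries on its own messages. For this commitment Tosca adds one
schema, by which the customer forwards $\ev{payEscrow}$ to the
merchant.

\section{Technical Motivation}

Repairing misalignments one at a time is awkward, because one repair
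can create the need for another. Suppose that the creditor knows the
detaching message and the debtor does not. Delivering the creating
message to the creditor then makes it infer a detach that the debtor
does not infer. An induction that adds messages has to account for
such effects. We avoid them by adding all the messages first.

Even then, the parties need not know the same things. In the example,
the merchant is never told of $\ev{ship}$. This is harmless, since
knowing $\ev{ship}$ can only add discharges and remove violations, and
alignment lets the creditor infer more discharges and fewer violations
than the debtor. The proof shows that every difference left in a
settled enactment points in such a permitted direction.

\section{Synthesizing Protocols}

We now state Tosca's construction. Rule numbers refer to \cite{Tosca}.

\subsection{Protocols}

A \emph{schema} has a name of its own, a sender role, a different
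recipient role, and finitely many parameters. Each parameter is
adorned $\inn$ or $\out$, and some are keys. A \emph{message} of the
schema binds all its parameters. Two messages are \emph{correlated} if
they agree on the keys they share. They \emph{conflict} if they are
correlated but bind a shared parameter differently. Fix an input
protocol $P$ with finitely many roles and schemas. We call its
schemas, and their messages, \emph{base}.

\subsection{Commitments}

A \emph{commitment} $c(x,y,\Cre,\Det,\Dis)$ consists of a debtor $x$,
a creditor $y$, and three formulas. A \emph{formula} is a finite
expression that is an event, a window $e[l,r]$ on an event $e$, a
conjunction $L\sqcap R$, a disjunction $L\sqcup R$, or an exception
$L\ominus R$. Each endpoint of a window is a constant, or an offset
from an event called an \emph{anchor}. An \emph{event} is a base
schema or a lifecycle event of a commitment. Lifecycle events are
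abbreviations (Rules R8--R12), which we always unfold:
\begin{gather*}
\ev{created}=\Cre,\qquad
\ev{detached}=\Cre\sqcap\Det,\qquad
\ev{expired}=\Cre\ominus\Det,\\
\ev{discharged}=(\Cre\sqcap\Dis)\sqcup(\Det\sqcap\Dis),\qquad
\ev{violated}=(\Cre\sqcap\Det)\ominus\Dis.
\end{gather*}
The operand $R$ of $L\ominus R$ is \emph{opposing}. Every other
operand, including the event and the anchors of a window, is
\emph{supporting}.

\subsection{Commitment Operationalization}

Tosca rewrites a commitment into instructions $\al(a,E,b)$, read
``align $E$ from role $a$ to role $b$.''

\begin{definition}\label{def:instr}
The \emph{instructions} of $c(x,y,\Cre,\Det,\Dis)$ form the least set
that contains (Rule R13)
\begin{equation}\label{eq:five}
\begin{gathered}
\al(y,\ev{created},x),\quad \al(y,\ev{detached},x),\quad
\al(y,\ev{violated},x),\\
\al(x,\ev{discharged},y),\quad \al(x,\ev{expired},y),
\end{gathered}
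\end{equation}
and is closed as follows (Rules R4--R7): $\al(a,E,b)$ yields
$\al(a,F,b)$ for each supporting operand $F$ of $E$, and $\al(b,F,a)$
for an opposing operand $F$.
\end{definition}

Instructions on base schemas produce forwarding schemas (Rule R1).

\begin{definition}\label{def:op}
Let $\mathbb C$ be a set of commitments over $P$. The
\emph{operationalization protocol} $\PC$ has the schemas of $P$,
together with a schema $V(m,b)$ whenever some commitment in
$\mathbb C$ has an instruction $\al(a,m,b)$ in which $m$ is a base
schema and $b$ is neither its sender nor its recipient.

The schema $V(m,b)$ goes from the sender of $m$ to $b$ and has the
keys of $m$. It has all the parameters of $m$, adorned $\inn$, and one
$\out$ \emph{identifier} that occurs in no other schema. A message of
$V(m,b)$ is a \emph{forward}. Its \emph{original} is the message of
$m$ with the same bindings.
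\end{definition}

\subsection{Semantics}

A role's \emph{history} is the sequence of its emissions and
receptions, and the role \emph{holds} the messages in its history. We
present a viable vector of histories \cite{Singh2012} by a sequence of
steps that produces it.

\begin{definition}\label{def:enact}
An \emph{enactment} is a finite sequence of allowed emissions and
receptions. The recipient of an emitted message is always allowed to
receive it. The sender of a message $\mu$ is allowed to emit it if,
among the messages the sender holds,
\begin{itemize}
\item[(V1)] none conflicts with $\mu$;
\item[(V2)] every $\inn$ parameter of $\mu$, and no $\out$ parameter,
occurs in some message correlated with $\mu$;
\item[(V3)] the original of $\mu$ is present, if $\mu$ is a forward.
\end{itemize}
An enactment \emph{extends} $H$ if it has $H$ as a subsequence.
\end{definition}

Conditions (V1) and (V2) are BSPL's integrity and causality conditions
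\cite{Singh2012,Kiko}. Condition (V3) is the meaning that King et al.\
give to a forward when they state Rule R1. We list it separately
because (V2) need not enforce it when two base schemas bind the same
parameters.

A role \emph{knows} a base message if it holds the message or a
forward of it. By (V3), every known base message has been emitted.

From what it knows, a role infers \emph{instances} of formulas. Since
each role timestamps messages for itself, we compare instances by
their parameter bindings, without timestamps. For sets $X,Y$ of tuples
of bindings, the join $X\bowtie Y$ combines each tuple of $X$ with
each tuple of $Y$ that agrees with it on shared parameters. The
antijoin $X\rhd Y$ keeps the tuples of $X$ that agree with no tuple of
$Y$.

\begin{definition}\label{def:sem}
Fix an enactment and a role $a$. For a base schema $m$, let
$\sem{m}_a$ be the set of messages of $m$ that $a$ knows. A compound
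formula has the following \emph{candidates} at $a$:
\[
\begin{array}{l@{\qquad}l}
e[f+J,\,g+K] & \sem{e}_a\bowtie\sem{f}_a\bowtie\sem{g}_a
   \quad\text{(a constant endpoint contributes no factor)}\\
L\sqcap R & \sem{L}_a\bowtie\sem{R}_a\\
L\sqcup R & \sem{L}_a\cup\sem{R}_a\\
L\ominus R & \sem{L}_a\rhd\sem{R}_a
\end{array}
\]
Its instances $\sem{E}_a$ are the candidates that pass $a$'s
\emph{time test} for $E$. Conjunctions and disjunctions pass every
candidate. The tests for windows and exceptions may be arbitrary.
\end{definition}

King et al.\ refer to Cupid's individual queries at this point. We
take Definition~\ref{def:sem} as the semantics instead: it records the
meaning of the operators by which they justify their rules, and leaves
open how time is handled. The intended test for a window is that the
event falls between the endpoints. An exception may pass every
candidate, or it may wait for a deadline.

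We need just one property of the table, which is immediate for join,
union, and antijoin:
\begin{itemize}
\item[(M)] No candidate is lost when supporting operands gain
instances and the opposing operand loses instances.
\end{itemize}
The proof therefore applies equally to any other representation of
instances that satisfies (M), such as one that keeps only their keys.

\section{Properties}

Call an enactment \emph{settled} if every emitted message has been
received, and every emitted message of a base schema $m$ has been
forwarded under each schema $V(m,b)$ of $\PC$. Any enactment can be
settled.

\begin{lemma}\label{lem:settle}
Every enactment $H$ of $\PC$ extends to a settled one by adding only
forwards and receptions. If no role holds two conflicting messages in
$H$, all the new steps can be appended to $H$.
\end{lemma}

\begin{proof}
Suppose that $s$ has emitted a message $\mu$ of $m$ but has not
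forwarded it under the schema $V(m,b)$. Form the missing forward
$\varphi$ with any identifier. By (V1), $\mu$ is the only emitted
message of $m$ with its key bindings. So, by (V3), no message of
$V(m,b)$ in $H$ is correlated with $\varphi$. The identifier therefore
occurs in no message of $H$ correlated with $\varphi$, and apart from
it $\varphi$ just repeats the keys and bindings of $\mu$.

Emit $\varphi$ at the end of $H$ if $s$ then holds nothing that
conflicts with $\mu$. Otherwise emit it directly after the emission of
$\mu$. In both cases $s$ holds $\mu$ and nothing in conflict with it,
so $\varphi$ satisfies (V1)--(V3). Later emissions remain allowed,
since the only bindings of $\varphi$ that bear on them were already
held through $\mu$.

Repeat until no forward is missing. This terminates because we add no
base messages. Then append all outstanding receptions. Finally,
emitting $\varphi$ creates no conflict, so if no role starts with one,
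every forward goes at the end.
\end{proof}

Alignment \cite[Definition~10]{Tosca} is a list of five inclusions.

\begin{definition}\label{def:aligned}
An enactment is \emph{aligned} with respect to $c(x,y,\Cre,\Det,\Dis)$
if $\sem{E}_y\subseteq\sem{E}_x$ when $E$ is $\ev{created}$,
$\ev{detached}$, or $\ev{violated}$, and
$\sem{E}_x\subseteq\sem{E}_y$ when $E$ is $\ev{discharged}$ or
$\ev{expired}$.
\end{definition}

King et al.\ assume that messages arrive at times that lead the two
parties to the same inferences. We formalize this as follows, and need
it only in the final enactment.

\begin{assumption}[Timing]\label{as:time}
Let $E$ be a window or exception in a lifecycle event of
$c(x,y,\Cre,\Det,\Dis)$. A tuple that is a candidate for $E$ at both
$x$ and $y$ passes the time test at both or at neither.
\end{assumption}

The assumption says nothing about which candidates either party has.
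Settling takes care of that.

\begin{lemma}\label{lem:incl}
Suppose that Assumption~\ref{as:time} holds for $c\in\mathbb C$ in a
settled enactment of $\PC$. Then $\sem{E}_a\subseteq\sem{E}_b$ for
every instruction $\al(a,E,b)$ of $c$.
\end{lemma}

\begin{proof}
We use induction on $E$. Note that $\{a,b\}=\{x,y\}$ in every
instruction.

Let $E$ be a base schema $m$. By Definition~\ref{def:op}, $b$ is the
sender of $m$, the recipient of $m$, or the recipient of $V(m,b)$. As
the enactment is settled, $b$ knows every emitted message of $m$.
These include all the ones that $a$ knows.

Let $E$ be compound. By Definition~\ref{def:instr} and induction,
$\sem{F}_a\subseteq\sem{F}_b$ for each supporting operand $F$, and
$\sem{F}_b\subseteq\sem{F}_a$ for an opposing one. By (M), every
instance of $E$ at $a$ is thus a candidate at $b$. It passes the time
test at $a$, and hence at $b$ by Assumption~\ref{as:time}.
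\end{proof}

The alignment theorem follows.

\begin{theorem}\label{th:main}
Every enactment $H$ of $\PC$ has an extension $H''$ that is aligned
with respect to every $c\in\mathbb C$ for which
Assumption~\ref{as:time} holds in $H''$. The extension adds only
forwards and receptions. It has $H$ as a prefix if no role holds
conflicting messages in $H$, and in particular if $\PC$ is safe.
\end{theorem}

\begin{proof}
Take $H''$ from Lemma~\ref{lem:settle}. Applied to the five
instructions in~\eqref{eq:five}, Lemma~\ref{lem:incl} gives the five
inclusions of Definition~\ref{def:aligned}.
\end{proof}

We close by comparing Assumption~\ref{as:time} with the informal
original. For a window, it says that the parties agree on whether an
event they both infer was on time, which is what King et al.\ ask. If
exceptions pass every candidate, so that $L\ominus R$ means ``$L$ and
not $R$'' as in their explanation of Rule R7, nothing more is assumed.
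If exceptions wait for deadlines, the assumption also asks the parties
to agree that a deadline has passed. Their wording does not clearly
include this case, but the theorem is false without some such
condition, even when delivery is instantaneous.

\begin{example}\label{ex:deadline}
Suppose that a role infers $L\ominus e[l,r]$ only once it knows the
deadline $r$. Take the protocol with key $k$ and schemas
\[
z\mapsto y:\ev{start}[\out\,k],\qquad
y\mapsto x:\ev{order}[\inn\,k,\out\,o],\qquad
x\mapsto y:\ev{ship}[\inn\,k,\out\,s],
\]
and the commitment
$c(x,y,\ev{order},\ev{order},\ev{ship}[0,\ev{start}+5])$. The only
instruction on $\ev{start}$ is $\al(x,\ev{start},y)$, and no
forwarding schema is added. Send and deliver the three messages at
times $0$, $1$, and $10$. The creditor $y$ infers a violation. The
debtor $x$ does not, since it does not know the deadline. By (V2), no
further message with this key binding can be emitted, so no extension
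is aligned.
\end{example}

\section{Conclusions}

Tosca's instructions can be read as inclusions that become true
together once nothing remains to be forwarded or delivered. Given the
timing assumption, this reading reduces the alignment theorem to one
observation about messaging and one about monotonicity. It also shows
that every settled enactment satisfying the assumption is aligned,
however it was reached.

The construction is due to King et al.\ \cite{Tosca}, as are the
reversal of direction under an exception and the idea of an induction
on formulas. What we change is to take the construction of the
enactment out of the induction and to merge the operator cases.
Evaluating alignment when no message is in transit goes back to Chopra
and Singh \cite{CS2009}, and our settled enactments adapt their
quiescent states. Their later work \cite{CS2015} removes the reliance
on quiescence, for a less expressive commitment language than Tosca's.
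Clouseau \cite{Clouseau} also generates protocols from commitments,
and establishes correctness, safety, and liveness for a different
construction.

Property (M) is standard in database theory \cite{AHV}. Waiting for
complete input before trusting a nonmonotone query is likewise
familiar from the CALM line of work \cite{CALM}.

Like the original theorem, ours shows that alignment is reachable, and
does not oblige autonomous agents to reach it. We have not treated
Tosca's separate claims about safety and liveness.
Example~\ref{ex:deadline} suggests a direction for future work:
forwarding anchors to both parties, and determining when a bound on
message delay then suffices for Assumption~\ref{as:time}.

\begin{thebibliography}{99}

\bibitem{AHV}
Serge Abiteboul, Richard Hull, and Victor Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

\bibitem{CS2009}
Amit K. Chopra and Munindar P. Singh.
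Multiagent commitment alignment.
In \emph{Proceedings of AAMAS}, pages 937--944, 2009.

\bibitem{Cupid}
Amit K. Chopra and Munindar P. Singh.
Cupid: Commitments in relational algebra.
In \emph{Proceedings of AAAI}, pages 2052--2059, 2015.

\bibitem{CS2015}
Amit K. Chopra and Munindar P. Singh.
Generalized commitment alignment.
In \emph{Proceedings of AAMAS}, pages 453--461, 2015.

\bibitem{Kiko}
Samuel H. Christie V, Munindar P. Singh, and Amit K. Chopra.
Kiko: Programming agents to enact interaction protocols.
In \emph{Proceedings of AAMAS}, 2023. arXiv:2606.26156.

\bibitem{CALM}
Joseph M. Hellerstein and Peter Alvaro.
Keeping CALM: When distributed consistency is easy.
\emph{Communications of the ACM}, 63(9):72--81, 2020.

\bibitem{Tosca}
Thomas C. King, Ak{\i}n G\"unay, Amit K. Chopra, and Munindar P. Singh.
Tosca: Operationalizing commitments over information protocols.
In \emph{Proceedings of IJCAI}, 2017. arXiv:1708.03209.

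\bibitem{Singh1999}
Munindar P. Singh.
An ontology for commitments in multiagent systems: Toward a
unification of normative concepts.
\emph{Artificial Intelligence and Law}, 7:97--113, 1999.

\bibitem{Singh2011}
Munindar P. Singh.
Information-driven interaction-oriented programming: BSPL, the
blindingly simple protocol language.
In \emph{Proceedings of AAMAS}, pages 491--498, 2011.

\bibitem{Singh2012}
Munindar P. Singh.
Semantics and verification of information-based protocols.
In \emph{Proceedings of AAMAS}, pages 1149--1156, 2012.

\bibitem{Clouseau}
Munindar P. Singh and Amit K. Chopra.
Clouseau: Generating communication protocols from commitments.
In \emph{Proceedings of AAAI}, pages 7244--7252, 2020.

\end{thebibliography}

\end{document}
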